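\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathbf{M}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{The Asymptotically Optimum Computation Load of Coded Linear Transforms with $O(n)$ Random Stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear transform is split into $n$ blocks and linearly encoded over $n+s$ workers, of which a uniformly random set of $s$ straggle. If decoding must never fail, the least computation load (the number of nonzero entries of the coding matrix) is known to be $n(s+1)$. We determine the least load when decoding may fail with probability $\varepsilon$. The formula has additive error $o(n)$, uniformly for $s=O(n)$ and for $\varepsilon$ between $0$ and any constant below $1$. In particular, for $s=\Theta(n^\alpha)$ with $0\le\alpha<1$, the optimum load for vanishing failure probability is $(\lfloor 1/(1-\alpha)\rfloor+1+o(1))n$. This is asymptotically at most half the load of the cross code of Wang, Liu, Shroff and Yang. The converse consists of two finite-length bounds that hold for every coding matrix. We match them with two constructions, the \emph{round code} and the \emph{chain code}.
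\end{abstract}

\section{Introduction}

Coded computation protects a distributed product $\A\mathbf{x}$ against slow workers~\cite{lee,yu}. The matrix is cut into $n$ blocks, each of $m=n+s$ workers multiplies one linear combination of the blocks by $\mathbf{x}$, and the master decodes from the first $n$ results. When $\A$ is sparse, the cost of a task grows with the number of blocks that it combines. The sum of these numbers over all workers is the \emph{computation load}.

Wang, Liu, Shroff and Yang~\cite{wlsy} proved that resisting every set of $s$ stragglers takes load $n(s+1)$, and attained this value with their diagonal code. They then allowed a vanishing fraction of the straggler sets to fail, and gave random codes of load $O(n\log n)$, or $O(n)$ when $s=O(n^\alpha)$ with $\alpha<1$. Their lower bound does not apply to this relaxed model. This leads to the following question.

\emph{What takes the place of the limit $n(s+1)$ when decoding may fail with probability $\varepsilon$, and which codes attain it?}

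The exact results that we know of concern $\varepsilon=0$. Dau et al.~\cite{dau} proved that MDS codes with sparsest and balanced generator matrices exist, and Das et al.~\cite{das} found the least number of blocks per worker in straggler-optimal matrix computation. For random stragglers, the decentralized erasure codes of Dimakis, Prabhakaran and Ramchandran~\cite{dpr} use $O(\log n)$ nodes per block at constant rate, which is order-optimal when the blocks are placed independently at random. Wang, Liu and Shroff~\cite{wls} gave bounds on the load in gradient coding with random stragglers, where only a sum must be recovered. To our knowledge, the leading constant in our question has not been determined for any growing number of stragglers and fixed $\varepsilon\in(0,1)$.

We answer the question up to an additive $o(n)$, for all $s=O(n)$ and all $\varepsilon$ bounded away from $1$ (Theorem~\ref{thm:main}). The failure probability may tend to zero at any speed or equal zero, so the formula covers both models of~\cite{wlsy} and everything between them. Table~\ref{tab} shows three special cases. The optimum load per block is a staircase in the exponent of $s$. On the first step, $o(\sqrt n)$ random stragglers cost asymptotically no more than one worst-case straggler. For that step we also find the second-order term when $\varepsilon$ is fixed and $s\to\infty$ (Theorem~\ref{thm:second}).

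\begin{table}[h]
\centering
\caption{Leading term of the load for vanishing failure probability}
\label{tab}
\begin{tabular}{lll}
\toprule
Stragglers & Random codes of~\cite{wlsy} & Optimum (this paper)\\
\midrule
$s=\mathrm{poly}(\log n)$ & $5n$ & $2n$\\
$s=\Theta(n^\alpha)$, $0<\alpha<1$ & $(2+2/(1-\alpha))\,n$ & $(\lfloor 1/(1-\alpha)\rfloor+1)\,n$\\
$s=\lfloor\delta n\rfloor$, $\delta>0$ fixed & $2(1+\delta)\,n\ln n$ & $n\ln n/\ln(1+1/\delta)$\\
\bottomrule
\end{tabular}
\end{table}

The difficulty in the converse is that the supports of the blocks may overlap in any way. A block is lost when all its workers straggle, and a designer can use overlaps to make the loss of some block much less likely than it would be for independent losses. We prove that this never helps: the probability of \emph{full rank} is at most the value that independent losses would give. For independently failing workers, a product bound of this kind follows from McDiarmid's percolation comparison~\cite{mcd}, and it resembles the network reliability bound of Lomonosov and Polesskii~\cite{lp}. We need the version with exactly $s$ stragglers, and prove it by a different argument. Near two workers per block a second obstruction, of birthday type, takes over.

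Our round code adapts Gallager's layered ensemble~\cite{gal}. Its analysis counts minimal violators of Hall's condition, as in~\cite{er,walkup,wlsy}, but here the error must be small relative to $\varepsilon$, however small $\varepsilon$ is. Our chain code joins many copies of the $1$-diagonal code of~\cite{wlsy} by a smaller outer code.

\section{Problem Formulation}

Let $s\ge1$ and $m=n+s$. A \emph{coding matrix} $\M=[m_{ij}]\in\mathbb{R}^{m\times n}$ assigns the task $(\sum_j m_{ij}\A_j)\mathbf{x}$ to worker $i$. The \emph{support} of block $j$ is the set of workers $i$ with $m_{ij}\ne0$, and its size $w_j$ is the \emph{weight} of the block. The computation load is $l(\M)=\sum_j w_j$. The straggler set $S$ is a uniformly random $s$-subset of $[m]$. We write $U=[m]\setminus S$, and $\M^U$ is the square submatrix with rows in $U$.

\begin{definition}
\emph{(Failure probability and optimum load)}
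\[
f(\M)=\PP(\det\M^U=0),\qquad L(n,s,\varepsilon)=\min\{l(\M): f(\M)\le\varepsilon\}.
\]
\end{definition}

If the rows of $\M$ are assigned to the workers in random order, every fixed straggler set fails with probability $f(\M)$. Thus $f(\M)\to0$ corresponds to the probabilistic recovery threshold $n$ of~\cite{wlsy}. From that paper we use the \emph{$s$-diagonal code}, which has $l(\M)=n(s+1)$ and $f(\M)=0$, and the following standard reduction to matchings (see also~\cite{edm}).

\begin{lemma}\label{lem:generic}
For any choice of supports there is a coding matrix with these supports such that $\M^U$ is invertible exactly when the blocks have a perfect matching to the workers of $U$.
\end{lemma}

Indeed, with indeterminate entries, $\det\M^U$ is a nonzero polynomial exactly when such a matching exists. Choose a point at which all these polynomials and all the indeterminates are nonzero.

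We write $(a)_k=a(a-1)\cdots(a-k+1)$, $p=s/m$ and $q=n/m$. The probability that $w$ given workers all straggle is
\[
P_w=\frac{(s)_w}{(m)_w}\quad(0\le w\le s),\qquad P_w=0\quad(w>s),
\]
so $P_{w+1}\le pP_w$. Let $\psi$ be the piecewise linear function with $\psi(w)=P_w$ at the integers. The difference $P_w-P_{w+1}$ is the probability that $w$ given workers straggle and one more given worker does not. It is nonincreasing in $w$, so $\psi$ is convex.

\section{Fundamental Limits under Random Stragglers}

Both bounds in this section hold for all $n$ and $s$. All proofs are in the Appendix.

\subsection{The Product Bound}

\begin{theorem}\label{thm:product}
\emph{(Product bound)} Every coding matrix satisfies
\[
1-f(\M)\le\prod_{j=1}^n(1-P_{w_j})\le\exp\big(-n\,\psi(l(\M)/n)\big).
\]
\end{theorem}

For $f(\M)=0$ this forces every $w_j\ge s+1$, which is the lower bound of~\cite{wlsy}. The proof adds the columns one at a time. Given that the earlier columns of $\M^U$ are independent, the next one depends on them with probability at least $P_{w_j}$.

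\textbf{Example 1:} Let $n=20$ and $s=4$, so that $P_2=1/46$ and $P_3=1/506$. A code of load at most $54$ succeeds with probability at most $\exp(-6/46-14/506)<0.86$. The success probability $0.86$, reported in~\cite{wlsy} for a cross code of load about $82$, therefore needs load at least $55$.

\subsection{The Birthday Bound}

Blocks of weight two link the workers into groups, and each group can absorb at most one straggler. For $g\ge1$ and $u+g\le m$, set aside $u$ workers and split the others into $g$ groups whose sizes differ by at most one. Let $\Psi(u,g)$ be the probability that $S$ avoids the $u$ workers and meets each group at most once.

\begin{theorem}\label{thm:birthday}
\emph{(Birthday bound)} Suppose that $f(\M)<1$, and that $\M$ has $u$ blocks of weight one and $g-s$ blocks of weight at least three. Then
\[
l(\M)\ge 2n-u+g-s\qquad\text{and}\qquad 1-f(\M)\le\Psi(u,g).
\]
Moreover, $\Psi$ is nonincreasing in $u$ and nondecreasing in $g$.
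\end{theorem}

\section{Two Codes and Their Optimality}

\subsection{Round Code}

Theorem~\ref{thm:product} suggests giving all blocks nearly the same weight. If they chose their workers independently, some workers could be left with no block. The cross code repairs this with additional entries. We instead coordinate the first few choices of the blocks, which adds no load.

\begin{definition}
\emph{(Round code)} Let $h\le w_j\le m$ for all $j$. Split the blocks into rounds of $\lfloor m/h\rfloor$ blocks, the last round possibly shorter. Independently in each round, give the blocks pairwise disjoint \emph{base sets} of $h$ workers, uniformly at random. Each block $j$ then independently receives $w_j-h$ more workers, chosen uniformly outside its base set. The coefficients are given by Lemma~\ref{lem:generic}.
\end{definition}

\begin{theorem}\label{thm:round}
Fix $K,\eta>0$. Let $n\to\infty$ with $3\le w\le s\le Kn$ and $nP_w=O(1)$. Suppose that all $w_j$ lie in $\{w,w+1\}$ and that at least $\eta n$ of them equal $w$. Put $\mu=\sum_jP_{w_j}$. Then there are round codes with these weights and
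\[
f(\M)=(1+o(1))(1-e^{-\mu}).
\]
If $w$ is fixed and all $w_j$ equal $w$, they can be chosen so that no worker accesses more than $w$ blocks.
\end{theorem}

The error term is relative, and $w$ may be as large as $s$. The product bound is therefore asymptotically exact for these weights even when $\mu$ is exponentially small.

\subsection{Chain Code}

\begin{definition}
\emph{($(u,g)$-chain code)} Let $g>s$ and $u+g\le m$. Give $u$ blocks one dedicated worker each. Arrange the other workers in $g$ chains whose sizes differ by at most one, and give each pair of consecutive workers in a chain one common block. Encode the remaining $g-s$ blocks by an \emph{outer code} on the first workers of the $g$ chains. The coefficients are given by Lemma~\ref{lem:generic}.
\end{definition}

\textbf{Example 2:} Let $n=6$, $s=2$, $u=0$ and $g=4$. The four chains store
\[
(\A_1+\A_5,\ \A_1),\quad(\A_2+\A_5+\A_6,\ \A_2),\quad(\A_3+\A_5+2\A_6,\ \A_3),\quad(\A_4+\A_6,\ \A_4).
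\]
Suppose that the two stragglers lie in different chains. The two intact chains give $\A_5\mathbf{x}$ and $\A_6\mathbf{x}$, and each chain then gives its own block. The load is $14$, against $18$ for the diagonal code, and the success probability is $6/7$. By Theorem~\ref{thm:birthday}, no code of load $14$ does better: either $u=0$ and $g\le4$, or $u\ge1$ and $\Psi\le3/4$.

\begin{theorem}\label{thm:chain}
Let $g\to\infty$ with $s=o(g^{2/3})$ and $u+g\le m$. There are $(u,g)$-chain codes with
\[
l(\M)\le2n-u+g-s\qquad\text{and}\qquad1-f(\M)\ge\Psi(u,g)\,\big(1-O(s^3/g^2)\big).
\]
\end{theorem}

\subsection{Optimum Computation Load}

Let $\varphi$ be the piecewise linear function on $(0,1]$ with $\varphi(1/t)=(t-1)/2$ for $t=1,2,\ldots$. A balanced split of $m$ workers into $g$ groups has exactly $m\varphi(g/m)$ pairs inside groups. For a load of $d$ per block, define the \emph{failure exponent}
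\[
\Lambda(d)=\begin{cases}
n\big[(d-2)P_3+\varphi(d-2)P_2\big],&2<d\le3,\\
n\,\psi(d),&d\ge3.
\end{cases}
\]
The two expressions agree on $[5/2,3]$.

\begin{theorem}\label{thm:main}
\emph{(Optimum computation load)} Fix $K>0$ and $\varepsilon_0<1$. Put
\[
\lambda=\ln\frac1{1-\varepsilon},\qquad d^*=\inf\{d>2:\Lambda(d)\le\lambda\},\qquad\zeta=1-(1-\varepsilon)^{1/s}.
\]
As $n\to\infty$, uniformly for $1\le s\le Kn$ and $0\le\varepsilon\le\varepsilon_0$,
\[
L(n,s,\varepsilon)=(d^*-\zeta)\,n+o(n).
\]
\end{theorem}

The term $\zeta$ is the fraction of blocks that can be left uncoded. It matters only when $s$ is bounded and $\varepsilon$ does not vanish. For $\varepsilon=0$ we have $\zeta=0$ and $d^*=s+1$.

\begin{corollary}\label{cor}
\leavevmode
\begin{enumerate}
\item Let $s=\Theta(n^\alpha)$ with $0\le\alpha<1$, and put $w_\alpha=\lfloor1/(1-\alpha)\rfloor+1$. Every sequence of codes with $f(\M)\to0$ has load at least $(w_\alpha-o(1))n$, and some such sequence has load $(w_\alpha+o(1))n$. The same holds with $2$ in place of $w_\alpha$ for every $s=o(\sqrt n)$.
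\item For fixed $\delta>0$ and $\varepsilon\in(0,1)$, we have $L(n,\lfloor\delta n\rfloor,\varepsilon)=n\ln n/\ln(1+1/\delta)+O(n)$.
\item For fixed $s$ and a fixed non-integer $\beta>0$, we have $L(n,s,n^{-\beta})/n\to1+\min\{s,\lceil\beta\rceil\}$.
\end{enumerate}
\end{corollary}

For $s=o(\sqrt n)$ the birthday bound and the chain code agree beyond the leading term.

\begin{theorem}\label{thm:second}
Fix $\varepsilon\in(0,1)$, and let $s\to\infty$ with $s=o(\sqrt n)$. Then
\[
L(n,s,\varepsilon)=2n+\min_{0<\tau\le\lambda}\Big\{\frac{s^2}{2\tau}-\frac{(\lambda-\tau)n}{s}\Big\}+o\Big(s^2+\frac ns\Big).
\]
\end{theorem}

Here $\tau$ is the part of $\lambda$ spent on collisions inside chains, and the rest is spent on uncoded blocks. The minimum is at $\tau=\min\{\lambda,\sqrt{s^3/(2n)}\}$. To this order, leaving blocks uncoded pays off exactly when $s<(2\lambda^2n)^{1/3}$.

\begin{remark}
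These results concern load and decodability. As for the diagonal code in~\cite{wlsy}, the coefficients are generic. We make no claim about decoding time or numerical conditioning.
\end{remark}

\appendix

\subsection{Proof of Theorem~\ref{thm:product}}

\begin{lemma}\label{lem:span}
Let $v_1,\ldots,v_m$ be vectors, and let $T\subseteq[m]$ have size $w$. Let $I$ be the event that $(v_i)_{i\in S}$ is linearly independent. Let $F$ be the event that $I$ holds and these vectors span every $v_i$ with $i\in T$. Then $\PP(F)\ge P_w\,\PP(I)$.
\end{lemma}

\begin{proof}
We may assume $w\le s$, and we identify indices with their vectors. Order $[m]\setminus T$ uniformly at random, and let $R_t$ consist of its first $t$ elements. Independently draw $J\subseteq T$ with the law of $S\cap T$. Then $J\cup R_{s-|J|}$ is a uniform $s$-subset, which we take to be $S$. We prove the inequality for each fixed ordering.

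Put $r_t=\operatorname{rank}(R_t\cup T)$. This sequence starts at $r_0\le w\le s$ and increases in steps of $0$ or $1$. On $I$ we have $r_{s-|J|}\ge s$, with equality exactly when $F$ holds. If $I\setminus F$ is impossible, there is nothing to prove. Otherwise some $R_{t'}$ is independent and has $r_{t'}>s$. Let $t<t'$ be the last index with $r_t=s$. Then $R_t$ is independent, so $T$ has rank $k=s-t\le w$ modulo the span of $R_t$. Let $\mathcal B$ be the family of $k$-subsets of $T$ that are independent modulo this span.

If $J\in\mathcal B$, then $S=J\cup R_t$ and $F$ holds. If $I\setminus F$ holds, then $s-|J|>t$. In that case $J$ is independent modulo the span of $R_t$ and $|J|<k$, so $J$ is a proper subset of a member of $\mathcal B$. Hence
\[
\PP(F)\ge\sum_{B\in\mathcal B}\PP(J=B),\qquad\PP(I\setminus F)\le\sum_{B\in\mathcal B}\PP(J\subsetneq B).
\]
A uniform $s$-subset conditioned to avoid $T\setminus B$ is uniform among the $s$-subsets of the other $m-w+k$ workers. Therefore
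\[
\PP(J=B\mid J\subseteq B)=\frac{(s)_k}{(m-w+k)_k}\ge P_k\ge P_w.
\]
Equivalently, $(1-P_w)\PP(J=B)\ge P_w\PP(J\subsetneq B)$. Summing over $\mathcal B$ gives $(1-P_w)\PP(F)\ge P_w\PP(I\setminus F)$, which is the claim.
\end{proof}

We may assume that the columns of $\M$ are independent, since otherwise $f(\M)=1$. Let $C_j$ be the span of the first $j$ columns, and let $I_j$ be the event that the first $j$ columns of $\M^U$ are independent. The event $I_{j-1}$ holds exactly when no nonzero vector of $C_{j-1}$ is supported in $S$. This means that the images $v_i$, $i\in S$, of the unit vectors in $\mathbb{R}^m/C_{j-1}$ are independent.

Apply Lemma~\ref{lem:span} with $T$ the support of block $j$. On $F$, column $j$ is the sum of a vector of $C_{j-1}$ and a vector supported in $S$, so $I_j$ fails. Thus $\PP(I_j)\le(1-P_{w_j})\PP(I_{j-1})$, which proves the first inequality. The second follows from $1-z\le e^{-z}$ and the convexity of $\psi$.

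\subsection{Proof of Theorem~\ref{thm:birthday}}

The bound on the load is immediate from the weights. Form a multigraph on the workers, with an edge for each block of weight two and a loop for each block of weight one. It has $n-(g-s)=m-g$ edges, loops included. Since the columns of $\M$ are independent, a component with $t$ workers has $t-1$ or $t$ edges. Hence exactly $g$ components are trees. The other components contain all the loops, and so at least $u$ workers.

If $\M^U$ is invertible, every component has at least as many workers in $U$ as it has edges. So all stragglers lie in trees, at most one in each. If the trees have sizes $t_1,\ldots,t_g$, then $\sum_it_i\le m-u$ and
\[
1-f(\M)\le e_s(t_1,\ldots,t_g)\Big/\binom ms,
\]
where $e_s$ is the elementary symmetric polynomial. As a function of two of its arguments, $e_s$ has the form $c_0+c_1(t_i+t_j)+c_2t_it_j$ with $c_0,c_1,c_2\ge0$. Its maximum over nonnegative integer vectors with sum at most $m-u$ is therefore attained at a balanced vector with sum $m-u$, where the ratio equals $\Psi(u,g)$. This description of $\Psi$ as a maximum also proves its monotonicity.

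\subsection{Proof of Theorem~\ref{thm:round}}

Theorem~\ref{thm:product} gives $f(\M)\ge1-e^{-\mu}$. For the upper bound we may pass to a subsequence along which $\mu$ converges and one of the following holds.
\begin{itemize}
\item $w$ is constant. Then $nP_w=O(1)$ forces $s=o(n)$. Take $h=w$. Since $w\lfloor m/w\rfloor\ge n$, there are exactly $w$ rounds for large $n$, and the first $w-1$ are full. The numbers of workers that the rounds leave unused add up to $ws$. If all $w_j=w$, each worker accesses at most one block per round, which gives the last assertion of the theorem.
\item $w\to\infty$. Take $h=\lceil3(K+1)\rceil$. There are at least three full rounds.
\end{itemize}
In both situations $h\ge3$ is constant, the first two rounds each leave fewer than $h$ workers unused, and the third leaves $o(m)$. Put $\gamma=1/(100h^3)$.

The ensemble is invariant under permutations of the workers, so we fix $S$ and take probabilities over the code. If there is no perfect matching, Hall's theorem gives a minimal set $D$ of blocks with fewer than $|D|$ neighbors in $U$. Let $a=|D|$, and let $T$ be the set of these neighbors. By minimality, $|T|=a-1$ and each worker of $T$ accesses at least two blocks of $D$. All blocks of $D$ are supported in $S\cup T$. Write
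\[
\rho=|S\cup T|=s+a-1,\qquad b=|U\setminus T|=n-a+1=m-\rho.
\]

\textbf{Case 1:} $a=1$. Let $X$ count the blocks supported in $S$, so that $\EE X=\mu$. If $\mu\to0$, then $\PP(X>0)\le\mu=(1+o(1))(1-e^{-\mu})$. Otherwise $s\to\infty$, because $\mu\le nP_3$.

For any given blocks, the ensemble is obtained from independent uniform choices by conditioning their base sets in each round to be disjoint. For a fixed number of blocks, this condition has probability $1-O(1/m)$. Given that they are all supported in $S$, it has probability $1-O(1/s)$. Since each $P_{w_j}=O(1/n)$, it follows that $\EE(X)_k=(1+o(1))\mu^k$ for every fixed $k$. By the method of moments for Poisson limits~\cite[Ch.~6]{jlr}, $\PP(X>0)=(1+o(1))(1-e^{-\mu})$.

\textbf{Case 2:} $2\le a\le\gamma n$. Independent base sets for $a$ blocks are pairwise disjoint with probability at least $(1-h^2a/m)^a\ge2^{-a}$. At the cost of a factor $2^a$, we may therefore treat the supports of $D$ as independent and uniform.

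Put $Q=(\rho)_w/(m)_w$. The probability that one support lies in $S\cup T$ and contains $k$ prescribed workers of $T$ is at most $Q((w+1)/\rho)^k$. Choose $D$, then $T$, then two blocks of $D$ for each worker of $T$. The probability $E_a$ that a minimal violator of size $a$ exists satisfies
\begin{align*}
E_a&\le2^a\binom na\binom n{a-1}\Big(\frac{a^2}2\Big)^{a-1}\Big(\frac{w+1}\rho\Big)^{2a-2}Q^a\\
&\overset{(i)}{\le}2nQ\Big[\frac{e^2(w+1)^2n^2Q}{\rho^2}\Big]^{a-1}
\overset{(ii)}{\le}2nP_w\,\theta_a^{\,a-1},\qquad\theta_a=e^2(w+1)^3\Big(\frac{s+a}m\Big)^{w-2}.
\end{align*}
Step (i) uses $a^a/a!\le e^{a-1}$. Step (ii) uses $Q\le(\rho/m)^w$ inside the bracket. Outside the bracket it uses $s\ge w$, which gives
\[
\frac Q{P_w}=\prod_{i=1}^{a-1}\frac{s+i}{s+i-w}\le(w+1)^{a-1}.
\]
If $w\to\infty$, then $\theta_a\to0$ uniformly in $a$, because $(s+a)/m\le1-1/(2K+2)$. If $w$ is constant, then $\theta_a\le e^2(w+1)^3(\gamma+o(1))\le1/2$, and $\theta_a\to0$ for each fixed $a$. In both situations $\sum_aE_a=o(nP_w)$.

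\textbf{Case 3:} $a>\gamma n$ and $b>\gamma n$. Since $P_w\ge m^{-w}$, it suffices to bound the probability of this case by $o(m^{-w})$.

Suppose that $w\to\infty$. Expose the workers of the blocks of $D$ one at a time. Each is uniform outside some set of workers exposed earlier. As long as all of those lie in $S\cup T$, it falls in $S\cup T$ with probability at most $\rho/m$. There are at most $4^n$ pairs $(D,T)$, and $(\rho/m)^{wa}\le e^{-wab/m}$. The total probability is at most
\[
4^n\exp\big(-w\gamma^2n/(K+1)\big)=o(m^{-w}).
\]

Suppose that $w$ is constant. Let $y_i$ be the total size of the base sets of $D$ in round $i$, so that $\sum_{i=1}^wy_i=wa$. These sets can lie in $S\cup T$ only if every $y_i\le\rho$, and then $\rho-y_i\le w(\rho-a)\le ws$. In each round, independently, they lie in $S\cup T$ with probability
\[
\binom{m-y_i}{\rho-y_i}\Big/\binom m\rho\le\binom m{ws}\Big/\binom mb\le e^{o(n)}\Big/\binom nb.
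\]
For each $a$ there are at most $n\binom nb^2$ pairs $(D,T)$. The probability for this $a$ is thus at most $e^{o(n)}\binom nb^{2-w}=e^{-\Omega(n)}$, uniformly over the range of this case.

\textbf{Case 4:} $b\le\gamma n$. The $b$ workers of $U\setminus T$ access only the $b-1$ blocks outside $D$. This cannot happen on the event $\mathcal G$ that every set of $b\le\gamma n$ workers accesses at least $b$ blocks. The event $\mathcal G$ depends only on the code.

Fix $b$ workers and $b-1$ blocks. If these workers access no other block, then in each round they are unused or lie in the base sets of these blocks. The workers with this property form a uniformly random set. Its size is at most $hb$ in each of the first two rounds, and at most $hb+o(m)$ in the third. Since $\binom mb\binom n{b-1}\le\frac{2b}m(em/b)^{2b}$,
\[
1-\PP(\mathcal G)\le\sum_{1\le b\le\gamma n}\binom mb\binom n{b-1}\Big(\frac{hb}m\Big)^{2b}(h\gamma+o(1))^b
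\le\sum_{b\ge1}\frac{2b}m\big(e^2h^3\gamma+o(1)\big)^b=O(1/m).
\]

The four cases give
\[
\EE[f(\M)\mathbf 1_{\mathcal G}]\le(1+o(1))(1-e^{-\mu})+o(nP_w).
\]
Here $nP_w\le\mu/\eta=O(1-e^{-\mu})$, since $\mu$ is bounded. As $\PP(\mathcal G)\to1$, some code in $\mathcal G$ has the required failure probability.

\subsection{Proof of Theorem~\ref{thm:chain}}

If $s\le2$, take the $s$-diagonal code as the outer code. Otherwise take the code of Theorem~\ref{thm:round} with $g-s$ blocks of weight three. In both cases the outer code has load at most $3(g-s)$ and failure probability $O(s^3/g^2)$. The total load is at most
\[
u+2(m-u-g)+3(g-s)=2n-u+g-s.
\]

Assign the rows of the outer code to the chains in uniformly random order. Fix any $S$ that avoids the dedicated workers and meets $s$ distinct chains. The corresponding rows of the outer code form a uniform $s$-subset. So with probability $1-O(s^3/g^2)$, the outer blocks can be matched to the first workers of the $g-s$ intact chains.

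Each chain has then lost exactly one worker, either a straggler or a worker matched to an outer block. Match each block of the chain to the one of its two workers that is farther from the lost worker. Together with the dedicated workers, this is a perfect matching. Averaging over $S$ and fixing the best order proves the theorem.

\subsection{Proof of Theorem~\ref{thm:main}}

We first evaluate $\Psi$.

\begin{lemma}\label{lem:birthday}
Let $s\ge2$, $s=o(g)$ and $\nu:=m\varphi(g/m)P_2=O(1)$. Then $1-\Psi(0,g)=(1+o(1))(1-e^{-\nu})$.
\end{lemma}

\begin{proof}
Let $X$ count the groups with at least two stragglers. Fix $k$ distinct groups, of sizes $t_1,\ldots,t_k\le2m/g$, and a pair of workers in each. Given that all these pairs straggle, the expected number of further stragglers in these groups is $O(ks/g)$. So for fixed $k$, all $k$ groups are counted by $X$ with probability $(1+o(1))P_{2k}\prod_i\binom{t_i}2$.

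It follows that $\EE X=(1+o(1))\nu$ and $\EE(X)_2=O(\nu^2)$. If $\nu\to0$, the Bonferroni inequalities give the claim. If $\nu$ has a positive limit, then $s\to\infty$, since $\nu\le s^2/g$. Then $P_{2k}=(1+o(1))P_2^k$, and each group contributes $o(1)$ to $\nu$. Hence $\EE(X)_k=(1+o(1))\nu^k$, and the method of moments applies. The general case follows by passing to subsequences.
\end{proof}

Fix $\eta\in(0,1/10)$ and any sequence of admissible parameters. It suffices to find a subsequence along which $|L/n-(d^*-\zeta)|\le4\eta$. Note that $\lambda\le\lambda_0:=-\ln(1-\varepsilon_0)$, $\zeta\le\lambda/s$ and $q\ge1/(K+1)$. We use two facts.

First, if $f(\M)\le\varepsilon$, then Theorem~\ref{thm:birthday} gives $1-\varepsilon\le\Psi(u,g)\le(1-u/m)^s$. Hence
\begin{equation}\label{eq:u}
u\le\zeta m,\qquad l(\M)\ge2n-u\ge(2-\zeta)n-\lambda_0.
\end{equation}
Second, for all $d>2$,
\begin{equation}\label{eq:slope}
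\Lambda(d+\eta)\le e^{-q\eta}\Lambda(d).
\end{equation}
To see this, we check that $\Lambda'\le-q\Lambda$ on every linear piece. On $[w,w+1]$ with $w\ge3$, we have $-\Lambda'=n(P_w-P_{w+1})\ge qnP_w\ge q\Lambda$. For $1/(t+1)\le d-2\le1/t$, we have $-\Lambda'=n\big(\binom{t+1}2P_2-P_3\big)\ge qn\binom{t+1}2P_2$, while $\Lambda\le nP_2(t+1)/2$.

\textbf{Case 1:} $\zeta$ is bounded away from $0$. Then $s$ is bounded and $\lambda$ is bounded away from $0$. So $nP_2\to0$ and $d^*\to2$, and the lower bound is (\ref{eq:u}). For the upper bound, apply Theorem~\ref{thm:chain} with $u=\lfloor(1-\eta)\zeta n\rfloor$ and $g=\lceil\eta n\rceil$. The load is at most $(2-\zeta+2\eta)n+2$. Two stragglers share a chain with probability $O(1/n)$, so the success probability is $(1-(1-\eta)\zeta)^s-o(1)$. For large $n$ this exceeds $(1-\zeta)^s=1-\varepsilon$.

\textbf{Case 2:} $\zeta\to0$. If $s=1$, then $d^*=2$, and the claim follows from (\ref{eq:u}) and the diagonal code. Assume $s\ge2$. Then $\Lambda$ is continuous, tends to infinity as $d\downarrow2$, and vanishes at $s+1$. Thus $2<d^*\le s+1$ and $\Lambda(d^*)=\lambda$.

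\emph{Lower bound.} Let $f(\M)\le\varepsilon$ and $d=l(\M)/n$. By Theorem~\ref{thm:product}, $n\psi(d)\le\lambda$. If $d\ge5/2$, this says that $\Lambda(d)\le\lambda$, so $d\ge d^*$.

If $d<5/2$, it gives $nP_2\le2\lambda_0$, so $s=O(\sqrt n)$. By (\ref{eq:u}), $u=o(n)$ and $d\ge2-o(1)$. Put $y=\max\{d-2,0\}+\eta\in[\eta,3/5]$. In Theorem~\ref{thm:birthday} we have $g\le(d-2)n+u+s\le\lceil yn\rceil$ for large $n$. Therefore
\[
\varepsilon\ge1-\Psi(0,\lceil yn\rceil)=(1+o(1))\big(1-e^{-\Lambda(2+y)}\big).
\]
The equality is Lemma~\ref{lem:birthday}, together with $m/n\to1$ and $P_3=o(P_2)$. Since $\varepsilon\le\varepsilon_0<1$, we get $\Lambda(2+y)\le(1+o(1))\lambda$. By (\ref{eq:slope}), $\Lambda(2+y+\eta)\le\lambda$ for large $n$. Hence $d^*\le2+y+\eta\le d+3\eta$.

\emph{Upper bound.} If $d^*+3\eta\ge s+1$, use the diagonal code. Otherwise choose $d\in[d^*+\eta,d^*+3\eta]$ such that $dn$ is an integer and the fractional part of $d$ is at most $1-\eta$. We claim that some code of load at most $dn$ has
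\begin{equation}\label{eq:ach}
f(\M)\le(1+o(1))\big(1-e^{-\Lambda(d)}\big).
\end{equation}

If $d\ge3$, take $w=\lfloor d\rfloor\le s$ and weights in $\{w,w+1\}$ with sum $dn$. At least $\eta n$ of them equal $w$, and $\eta nP_w\le\mu=\Lambda(d)\le\lambda_0$. So Theorem~\ref{thm:round} gives (\ref{eq:ach}).

If $d<3$, then $d-2\in[\eta,1-\eta]$, so $\Lambda(d)=\Theta(s^2/n)$. In particular $s=O(\sqrt n)$. Apply Theorem~\ref{thm:chain} and Lemma~\ref{lem:birthday} with $u=0$ and $g=(d-2)n+s$. Here $\nu=(1+o(1))\Lambda(d)$ and $s^3/g^2=o(\Lambda(d))$, which again gives (\ref{eq:ach}).

Finally, (\ref{eq:slope}) gives $\Lambda(d)\le e^{-q\eta}\lambda$, and so
\[
\varepsilon-\big(1-e^{-\Lambda(d)}\big)=e^{-\Lambda(d)}-e^{-\lambda}\ge e^{-\lambda_0}(1-e^{-q\eta})\,\varepsilon.
\]
This margin is at least a fixed fraction of $\varepsilon$. Hence (\ref{eq:ach}) implies $f(\M)\le\varepsilon$ for large $n$, which completes the proof.

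\subsection{Proof of Corollary~\ref{cor}}

In all three parts $\zeta\to0$, so it suffices to estimate $d^*$.

1) If $s=o(\sqrt n)$, then $\Lambda(d)\to0$ for each fixed $d>2$. So $d^*\to2$ when $\varepsilon\to0$ slowly enough, and always $d^*\ge2$. This covers $\alpha<1/2$. If $\alpha\ge1/2$, then $w_\alpha\ge3$, and $nP_w=\Theta(n^{1-w(1-\alpha)})$ for fixed $w$. Thus $\Lambda(w_\alpha)\to0$, and the choice $\varepsilon=\Lambda(w_\alpha)$ gives $d^*\le w_\alpha$. For fixed $\eta\in(0,1/2]$, the value $\Lambda(w_\alpha-\eta)\ge\eta nP_{w_\alpha-1}$ is bounded away from zero. So $d^*\ge w_\alpha-o(1)$ whenever $\varepsilon\to0$.

2) For $w=O(\ln n)$ we have $P_w=(1+o(1))(1+1/\delta)^{-w}$. Hence $d^*=\ln n/\ln(1+1/\delta)+O(1)$.

3) We have $nP_w=\Theta(n^{1-w})$ for $w\le s$, and $\lambda=(1+o(1))n^{-\beta}$. For $w=1+\min\{s,\lceil\beta\rceil\}$ this gives $nP_w=o(\lambda)$ and $\lambda=o(nP_{w-1})$. Hence $d^*\to w$.

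\subsection{Proof of Theorem~\ref{thm:second}}

Let $f(\M)\le\varepsilon$, and let $u,g$ be as in Theorem~\ref{thm:birthday}. By Maclaurin's inequality for $e_s$, and since $s=o(\sqrt m)$,
\[
e^{-\lambda}\le\Psi(u,g)\le\binom gs\Big(\frac{m-u}g\Big)^s\Big/\binom ms\le\exp\Big(-\frac{su}m-\frac{s(s-1)}{2g}+o(1)\Big).
\]
Put $\tau=s(s-1)/(2g)$. Then $\tau\le\lambda+o(1)$ and $u\le(\lambda-\tau+o(1))n/s$. Therefore
\[
l(\M)\ge2n+\Big(1-\frac1s\Big)\frac{s^2}{2\tau}-\frac{(\lambda-\tau)n}s-s-o\Big(\frac ns\Big).
\]
The minimum in the theorem is $O(s^2+n/s)$ in absolute value, and $|\lambda-\tau|=O(1)$. So the factor $1-1/s$ and the $o(1)$ extension of the range of $\tau$ change this minimum by $o(s^2+n/s)$. This proves the lower bound.

For the upper bound, fix $\eta\in(0,\lambda)$ and let $\tau$ be the larger of $\eta$ and the minimizer. This raises the minimized expression by at most $\eta n/s$. Apply Theorem~\ref{thm:chain} with
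\[
u=\lfloor(\lambda-\tau)n/s\rfloor,\qquad g=\lceil(1+\eta^2)s^2/(2\tau)\rceil.
\]
Here $g=\Theta(s^2)=o(n)$, so $s^3/g^2\to0$. The stragglers avoid the dedicated workers with probability $e^{-(\lambda-\tau)}+o(1)$. Given this, apply Lemma~\ref{lem:birthday} to the other $m-u$ workers. Since $y\varphi(y)\to1/2$ as $y\to0$, the stragglers lie in distinct chains with probability $e^{-\tau/(1+\eta^2)}+o(1)$. The success probability therefore exceeds $e^{-\lambda}$ for large $n$. The load exceeds $2n$ plus the minimum by at most $\eta(s^2+n/s)+2$. Letting $\eta\to0$ completes the proof.

\end{document}
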